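# What Knowing the Source Is Worth in Locally Differentially-Private Randomized Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samples from a distribution $p$ on $K$ symbols are released through an $\epsilon$-locally private channel, and $p$ is estimated from the outputs. Pastore and Gastpar asked for the smallest factor by which privacy inflates the sample size when the channel is square and may be tailored to $p$. We determine this factor up to $1+o(1)$, for every fixed $\epsilon$ as $K\to\infty$. For mean-squared error and total variation the result is uniform over all sources. For $f$-divergences it covers sources whose smallest probability is comparable to the harmonic mean of their probabilities. The lower bound allows any number of outputs, and square channels attain it. Knowledge of the source is worthless up to a sharp threshold, which for the first two metrics reads $\chi^2(p\Vert\text{uniform})\le 1/\sinh^2(\epsilon/2)$. Beyond it the gain is at most four, and we evaluate it for large $\epsilon$. When the source is unknown, square channels are strictly suboptimal: in the minmax version of the problem they lose a factor that tends to four as $\epsilon$ grows.

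## 1. Introduction

In the randomized response technique of Warner (1965), respondents perturb their answers before disclosing them, and the surveyor pays for their privacy with a larger sample. Under local differential privacy, this price is well understood for the *worst* source distribution. Duchi et al. (2013) found its order. Ye and Barg (2018a,b) found its exact value, which is attained by subset selection and governed by the uniform source; see also Pan (2026).

Subset selection has exponentially many outputs, and much effort has gone into reducing their number. Acharya et al. (2019) use Hadamard matrices and Feldman et al. (2022) use projective geometries. Park et al. (2024) show that block designs with the right block size are exactly optimal, and Gentle (2025) proves a converse. When a suitable symmetric design exists, the resulting channel is *square*, with as many outputs as inputs.

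Pastore and Gastpar (2018) study square channels and ask a finer question. Their *feasibility problem* fixes the source $p$, lets a genie reveal it to the channel designer, and asks for the least achievable inflation of the sample size. For mean-squared error and fixed $\epsilon$, their upper and lower bounds have orders $K^2$ and $K^2\min_kp_k$, up to a common normalization. The worst-case results lower the first to order $K$, but they do not tell how the optimum depends on $p$.

Several works address source-dependent limits. Duchi and Ruan (2024) characterize local minimax risks up to constant factors. Steinberger (2024) develops an exact efficiency theory and shows, for scalar parameters, that a pilot round can replace the genie. His optimal channel is computed by the linear program of Kairouz et al. (2014), which has $2^K$ variables. Lopuhaä-Zwakenberg et al. (2019) give lower bounds that are attained for binary sources. Under communication constraints instead of privacy, Chen et al. (2021) show that the order of the error is essentially governed by $\sum_k\sqrt{p_k}$. To our knowledge, the leading constant for non-uniform sources on large alphabets has not been determined.

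Our contributions are the following:

- We solve the feasibility problem asymptotically (Theorem 1). The answer is an optimization problem whose size depends on the desired accuracy and not on $K$. It is the same for square channels and for channels with any number of outputs.
- We show that the genie is useless on a whole $\chi^2$-ball of sources and find its exact radius (Theorem 2).
- We give an explicit lower bound for all $\epsilon$, which becomes tight for every source as $\epsilon\to\infty$ (Theorem 3).
- We show that square channels are strictly suboptimal in the minmax problem of Pastore and Gastpar, and compute the loss (Theorem 9).

The lower bounds use the Cramér–Rao inequality and the variance bound of Bhatia and Davis (2000), applied to classes of symbols of similar probability. Our construction serves each nontrivial character by exactly one block, as in the difference sets of McFarland (1973) and Davis and Jedwab (1997). Equalizing Fourier coefficients by quadratic phases is an idea from the study of flat polynomials (Bombieri and Bourgain, 2009; OpenAI, 2026). As far as we recall, the latter work also combines it with hypergraph packing. Alexeev et al. (2025) construct orthogonal matrices with nearly flat entries. Here the entries must lie in asymmetric intervals that vary from block to block.

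## 2. Notation

Vectors are rows, $\mathbf 1$ is the all-ones vector, $e_k$ is a canonical basis vector, and $\odot$ is the entrywise product. Sources have positive entries, and $[K]=\{1,\dots,K\}$. For $s,x\in\mathbb F_2^d$ we write $\chi_s(x)=(-1)^{\langle s,x\rangle}$. For $\epsilon>0$ we set
$$a=e^\epsilon-1,\qquad \sigma=\sinh^2(\epsilon/2)=\frac{a^2}{4e^\epsilon},\qquad \tau=\tanh(\epsilon/2),$$
so that $\tau^2=\sigma/(1+\sigma)$.

## 3. Problem description

A *channel* is a row-stochastic $K\times L$ matrix $W$ of rank $K$ without zero columns. We speak of *broad* channels when any $L\ge K$ is allowed.

### 3.1 Fidelity

Let the output $Y$ have distribution $pW$, and let
$$v_k(p,W)=\min\{\operatorname{var}(g_Y)\colon g\in\mathbb R^L,\ Wg^{\mathsf T}=e_k^{\mathsf T}\}$$
be the least variance of an unbiased one-sample estimator of $p_k$. This is the Cramér–Rao variance. If $W$ is square, the only choice of $g$ is the $k$-th column of $W^{-1}$. Then $v_k=[p\Phi(W)]_k-p_k^2$, where $\Phi(W)=W(W^{-1}\odot W^{-1})$.

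Each loss metric is described by a probability vector $c$ and an exponent $\gamma$:

| Metric | $c_k$ | $\gamma$ |
|---|---|---|
| Mean-squared error (MSE) | $1/K$ | $1$ |
| Total variation (TV) | $1/K$ | $1/2$ |
| Smooth $f$-divergence | $p_k^{-1}/\sum_\ell p_\ell^{-1}$ | $1$ |

With $\mathcal M(x)=(\sum_kc_kx_k^\gamma)^{1/\gamma}$, the inflation of the sample size is
$$\alpha(p,W)=\frac{\mathcal M(v(p,W))}{\mathcal M(p-p\odot p)}.$$
For square $W$, these are the three normalized metrics computed by Pastore and Gastpar (2018, Section 5).

### 3.2 Privacy

A channel is *$\epsilon$-private* if any two entries of a column have ratio at most $e^\epsilon$. We write $\mathcal W_\epsilon$ for the set of square $\epsilon$-private channels.

### 3.3 Formulations of the privacy–fidelity trade-off

The feasibility problem and the minmax problem ask for
$$\alpha^\star(\epsilon;p)=\inf_{W\in\mathcal W_\epsilon}\alpha(p,W),\qquad \alpha^\star(\epsilon;\mathcal P)=\inf_{W\in\mathcal W_\epsilon}\sup_{p\in\mathcal P}\alpha(p,W),$$
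where $\mathcal P=\{p\colon\min_kp_k\ge p_0\}$. The best-case problem asks for $\inf_p\alpha^\star(\epsilon;p)$. We write $\alpha^\star_{\rm b}$ for the corresponding infima over broad $\epsilon$-private channels.

## 4. The trade-off on large alphabets

A *template* is a row-stochastic matrix $V$, of any rank and with finitely many columns, together with numbers $m_t>0$ such that $m_t\le V_{kt}\le e^\epsilon m_t$. Define
$$\psi_t(u)=(u-m_t)(e^\epsilon m_t-u),\qquad J_k(p)=\sum_t\frac{\psi_t(V_{kt})}{[pV]_t}.$$
A template describes the coarse structure of a channel. The number $\psi_t(V_{kt})$ is the largest variance of a centered perturbation of $V_{kt}$ that stays in $[m_t,e^\epsilon m_t]$. Thus $J_k$ measures the room that is left for identifying symbol $k$. Let
$$\Lambda(\epsilon;p)=\inf_{(V,m)}\mathcal M(1/J_1,\dots,1/J_K).$$

**Theorem 1 (Feasibility curve).** *Fix $\epsilon>0$ and $C_0\ge1$. As $K\to\infty$, uniformly over all sources with $\max_kc_k\le C_0/K$,*
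$$\alpha^\star(\epsilon;p)\sim\alpha^\star_{\rm b}(\epsilon;p)\sim\frac{\Lambda(\epsilon;p)}{\mathcal M(p-p\odot p)}.$$

The proof occupies Sections 5 and 6.1. The hypothesis on $c$ is vacuous for MSE and TV. For $f$-divergences it holds, for instance, when $\min_kp_k\ge1/(C_0K)$.

**Remark 1.** The proof shows that templates with $H$ rows determine $\Lambda$ up to $O(H^{-1/2})$, whatever $K$ is. The row sums and the $J_k$ are additive and homogeneous in the columns, so $2H$ columns suffice by Carathéodory's theorem.

The *trivial template* has one column and $m_1=(1+e^{-\epsilon})/2$. It gives $J_k=\sigma$, hence $\Lambda\le1/\sigma$. The value $1/\sigma$ needs no genie, because optimized unary encoding (Wang et al., 2017) has $v_k\le1/\sigma+O(p_k)$ for all sources at once. The next theorem says when the genie improves on it. Let $\chi^2(p\Vert c)=\sum_kp_k^2/c_k-1$.

**Theorem 2 (Threshold).** *We have $\Lambda(\epsilon;p)=1/\sigma$ if and only if $\chi^2(p\Vert c)\le1/\sigma$. If $\chi^2(p\Vert c)\ge1/\sigma+\delta$ and $\max_kp_k/c_k\le1/\delta$ for some $\delta>0$, then $\Lambda(\epsilon;p)\le1/\sigma-\delta'$, where $\delta'>0$ depends only on $\epsilon$ and $\delta$.*

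*Proof.* See Appendix A. ∎

**Remark 2.** Suppose that $p$ is spread evenly over a fraction $\rho$ of the alphabet and is negligible elsewhere. For MSE and TV, knowing this helps precisely when $\rho<\tanh^2(\epsilon/2)$, which is about $0.214$ at $\epsilon=1$. For $f$-divergences the threshold is $(\sum_kp_k^3)(\sum_kp_k^{-1})=\coth^2(\epsilon/2)$.

To go beyond the threshold, define
$$\Psi(p)=\inf\Bigl\{\mathcal M\Bigl(\bigl(\tfrac1w+\tfrac{p_k}{\nu_k}\bigr)_{k}\Bigr)\colon w,\nu_k>0,\ w+\textstyle\sum_k\nu_k=1\Bigr\}.$$
For $\gamma=1$, the Cauchy–Schwarz inequality gives $\Psi(p)=(1+\sum_k\sqrt{c_kp_k})^2$.

**Theorem 3 (Explicit bound).** *For all $K$, $p$ and $\epsilon$ we have $\Lambda(\epsilon;p)\ge\Psi(p)/(4\sigma)$. As $\epsilon\to\infty$, the ratio of the two sides is $1+O(e^{-\epsilon/4})$, uniformly in $K$ and $p$.*

*Proof.* See Appendix B. ∎

Since $\Psi\ge1$, the genie gains at most a factor four. Letting first $K$ and then $\epsilon$ tend to infinity in Theorem 1 gives
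$$\alpha^\star_{\rm MSE}(\epsilon;p)\sim\frac{\bigl(\sqrt K+\sum_k\sqrt{p_k}\bigr)^2}{e^\epsilon(1-\lVert p\rVert_2^2)},\qquad \alpha^\star_{f\text{-DIV}}(\epsilon;p)\sim\frac{\bigl(K+\sqrt{\sum_kp_k^{-1}}\bigr)^2}{e^\epsilon K}.$$

**Corollary 4 (Best case).** *Fix $\epsilon$. For TV and $f$-divergences, $\inf_p\alpha^\star(\epsilon;p)\sim\alpha^\star(\epsilon;\mathbf 1/K)\sim K/\sigma$, where the infimum is over all sources. For MSE, the uniform source is not asymptotically the best case.*

*Proof.* See Appendix C. ∎

## 5. Upper bounds on privacy–fidelity trade-off

Order the symbols so that $p_1\ge\dots\ge p_K$. Cut them into consecutive *classes* $\mathcal C_1,\dots,\mathcal C_H$ of sizes $\lceil K/H\rceil$ or $\lfloor K/H\rfloor$, larger classes first. The following theorem turns a template on the classes into a square channel.

**Theorem 5 (Square realization).** *Fix $\eta\in(0,1)$ and an $H$-row template with $m_t<V_{jt}<e^\epsilon m_t$. Consider sources with $K\to\infty$ whose class masses tend to a vector $P$. For large $K$ there is $W\in\mathcal W_\epsilon$ with*
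$$\frac1{|\mathcal C_j|}\sum_{k\in\mathcal C_j}v_k(p,W)\le\frac{(1-\eta)^{-4}}{J_j(P)}+o(1),\qquad j\in[H].$$
*For $H=1$ and the trivial template, every row of $W^{-1}$ moreover has squared norm at most $((1-\eta)^{-4}+o(1))K/\sigma$.*

*Proof.* See Appendix F. ∎

We blow up the template and perturb it by a rescaled orthogonal matrix. Orthogonality ensures that inversion loses nothing, but the entries must also use almost all the room $\psi_t(V_{jt})$. Two lemmas reconcile these demands. The first provides the blocks and the second makes them orthogonal.

**Lemma 6.** *Fix $\rho,\delta>0$. For every sufficiently large integer $r$ there are $d$, a set $S\subset\mathbb F_2^d\setminus\{0\}$ of size $r$, and a function $G=\sum_{s\in S}\pm\chi_s$ such that*
$$-(1+\delta)\rho\sqrt r\le G\le(1+\delta)\rho^{-1}\sqrt r.$$

**Lemma 7.** *Fix $\delta\in(0,1)$ and finitely many subsets of $\mathbb F_2^d\setminus\{0\}$, each of size at least two. For large $D$, every list of these sets, with repetitions and of total size at most $(1-\delta)2^D$, has pairwise disjoint images under suitable injective linear maps $\mathbb F_2^d\to\mathbb F_2^D$, one for each list item.*

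The proofs are in Appendices D and E.

## 6. Lower bounds on privacy–fidelity trade-off

We use two elementary facts. Let $u$ be a probability vector on $[K]$. An unbiased $g$ satisfies $(e_k-u)W(g-p_k\mathbf 1)^{\mathsf T}=1-u_k$, so the Cauchy–Schwarz inequality gives
$$v_k(p,W)\sum_t\frac{(W_{kt}-[uW]_t)^2}{[pW]_t}\ge(1-u_k)^2.\tag{1}$$
Since $\psi_t$ is quadratic with leading coefficient $-1$, every template satisfies
$$\psi_t([uV]_t)=\sum_ku_k\bigl[\psi_t(V_{kt})+(V_{kt}-[uV]_t)^2\bigr].\tag{2}$$
An $\epsilon$-private channel is itself a template, with $m_t=\min_kW_{kt}$.

### 6.1 Lower bounds for the feasibility problem

Let $P_j=\sum_{k\in\mathcal C_j}p_k$ and $\omega_j=|\mathcal C_j|\max_{k\in\mathcal C_j}c_k$. Define
$$\lambda_H=\lambda(P,\omega)=\inf\sum_j\omega_jJ_j(P)^{-\gamma},$$
where the infimum is over $H$-row templates with all $J_j>0$. Under the hypothesis of Theorem 1, $\lambda_H\le C_0\sigma^{-\gamma}$. Repeating rows shows that $\Lambda^\gamma\le\lambda_H$.

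**Lemma 8.** *Let $2\le H\le K/2$ and $\max_kc_k\le C_0/K$. Let $x_k=1/J_k(p)$ for a $K$-row template, or let $x_k=(1-\lfloor K/H\rfloor^{-1})^{-2}v_k(p,W)$ for a broad $\epsilon$-private channel. In both cases,*
$$\lambda_H\le(1-H^{-1/2})^{-1}\sum_kc_kx_k^\gamma+O(H^{-1/2}),$$
*with an implied constant that depends only on $\epsilon$ and $C_0$.*

*Proof.* See Appendix G. ∎

*Proof of Theorem 1.* Let $E$ and $E_{\rm b}$ be the infima of $\sum_kc_kv_k^\gamma$ over square and broad $\epsilon$-private channels. We claim that for fixed $H$, uniformly in $p$,
$$\lambda_H-O(H^{-1/2})-o(1)\le E_{\rm b}\le E\le\lambda_H+o(1).$$
The first inequality is Lemma 8. By compactness, it suffices to prove the last one along sequences on which $(P,\omega)$ converges to some $(P^*,\omega^*)$.

The entries of a template column are within a factor $e^\epsilon$ of each other. Hence $J_j(P)/J_j(P^*)\to1$ uniformly over templates, and $\liminf\lambda_H\ge\lambda(P^*,\omega^*)$. Take a template that nearly attains $\lambda(P^*,\omega^*)$. Make its inequalities strict by mixing $(V,m)$ with a small multiple of the trivial template, split evenly over the columns. Theorem 5 and the concavity of $x^\gamma$ then give $\limsup E\le\lambda(P^*,\omega^*)$, which proves the claim.

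Lemma 8 also gives $\Lambda^\gamma=\lambda_H+O(H^{-1/2})$. Since $H$ is arbitrary, both $E$ and $E_{\rm b}$ equal $\Lambda^\gamma+o(1)$. By Theorem 3 we have $\Lambda\ge1/(4\sigma)$, so the error is also small in relative terms. ∎

### 6.2 Lower bounds for the minmax problem

Without the genie, additional outputs do help. A square channel has only one unbiased one-sample estimator. A broad channel has many, and the best one depends on the source. Define
$$\sigma_{\rm b}=\max_{0\le\theta\le1}\frac{a^2\theta(1-\theta)(1-\theta+\theta e^{-\epsilon})}{1+a\theta}.$$

**Theorem 9 (Cost of square channels).** *Fix $\epsilon$, and let $K\to\infty$ with $Kp_0\to0$. For MSE,*
$$\alpha^\star(\epsilon;\mathcal P)\sim\frac1{2p_0\sigma},\qquad \alpha^\star_{\rm b}(\epsilon;\mathcal P)\sim\frac1{2p_0\sigma_{\rm b}}.$$
*The ratio $\sigma_{\rm b}/\sigma$ exceeds one for every $\epsilon>0$ and tends to four as $\epsilon\to\infty$.*

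*Proof.* See Appendix H. ∎

## 7. Conclusion

On large alphabets, the feasibility curve is governed by the room for randomization that a coarse private channel leaves unused. Square channels can use all of this room when the source is known, but they lose a constant factor in the minmax problem.

Our results are asymptotic in $K$ at fixed $\epsilon$. The square construction needs very large alphabets, and we give no rate of convergence for it. We also have no closed form for $\Lambda$ above the threshold at moderate $\epsilon$. For $f$-divergences, the feasibility curve of sources whose loss is dominated by a few very rare symbols remains open.

## Appendix A. Proof of Theorem 2

With $\bar m_t=m_t(1+e^\epsilon)/2$ we have $\psi_t(u)=\tau^2\bar m_t^2-(u-\bar m_t)^2$. Draw $t$ from $q=pV$ and put $D_k=(V_{kt}-\bar m_t)/q_t$. Then $\bar m_t/q_t=1-\langle p,D\rangle$, and all $D_k$ have the same mean $d=1-\sum_t\bar m_t$. Therefore
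$$J_k=\bigl[\tau^2(1-d)^2-d^2\bigr]+\tau^2\operatorname{var}\langle p,D\rangle-\operatorname{var}D_k.\tag{3}$$
The bracket is at most $\sigma$, with equality at $d=-\sigma$.

Put $\beta=1+\chi^2(p\Vert c)$. By Cauchy–Schwarz, $\operatorname{var}\langle p,D\rangle\le\beta\sum_kc_k\operatorname{var}D_k$. If $\chi^2(p\Vert c)\le1/\sigma$, then $\tau^2\beta\le1$, and so $\sum_kc_kJ_k\le\sigma$. Jensen's inequality gives $\Lambda\ge1/\sigma$.

Now suppose that $\tau^2\beta>1$. Let $h_k=p_k/c_k$, so that $\langle p,h\rangle=\sum_kc_kh_k^2=\beta$. Take two columns with
$$V_{k,\pm}=\tfrac12\bigl(1\pm\eta(h_k-\beta)\bigr),\qquad \bar m_\pm=\tfrac12(1+\sigma\mp\eta\beta).$$
Then $q_\pm=1/2$ and $D_k=-\sigma\pm\eta h_k$. This is a template for small $\eta$, because $\sigma<\tau(1+\sigma)$. By (3), $J_k=\sigma+\eta^2(\tau^2\beta^2-h_k^2)$, whence
$$\sum_kc_kJ_k^{-\gamma}=\sigma^{-\gamma}-\gamma\sigma^{-\gamma-1}\beta(\tau^2\beta-1)\eta^2+O(\eta^4).$$
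The admissible range of $\eta$ and the implied constant depend only on $\epsilon$ and on an upper bound for $\max_kh_k$. Both remaining claims follow. ∎

## Appendix B. Proof of Theorem 3

*Lower bound.* Put $\kappa_t=m_te^\epsilon/(e^\epsilon+1)$. Expanding both sides verifies
$$\psi_t(u)=4\sigma\kappa_t(u-\kappa_t)-(u-2\kappa_t)^2.\tag{4}$$
The numbers $u_{kt}=V_{kt}-\kappa_t$ are positive, and each row of them sums to $w=1-\sum_t\kappa_t$. Let
$$z_t=\frac{\kappa_t}{\sum_kp_ku_{kt}},\qquad \nu_k=p_k\sum_tu_{kt}z_t.$$
Then $\sum_k\nu_k=1-w$ and $\kappa_t/[pV]_t=z_t/(1+z_t)$. By (4) and Jensen's inequality for the concave function $z/(1+z)$, with weights $u_{kt}/w$,
$$J_k\le4\sigma\sum_tu_{kt}\frac{z_t}{1+z_t}\le\frac{4\sigma}{1/w+p_k/\nu_k}.$$

*Upper bound.* Let $\epsilon$ be large, $\eta=e^{-\epsilon/4}$ and $T=\lceil\eta^{-2}\rceil$. Given $(w,\nu)$, put $w'=(1-2\eta)w$ and $\nu_k'=(1-2\eta)\nu_k+\eta p_k$. The ratios $p_k/\nu'_k$ lie in $(0,1/\eta]$. Sort the symbols into $T$ bins $\mathcal B_t$, possibly empty, on each of which this ratio varies by at most $\eta$. Set
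$$m_t=\frac\eta T+\sum_{k\in\mathcal B_t}\nu_k',\qquad V_{kt}=m_t+w'\,\mathbb 1\{k\in\mathcal B_t\}.$$
The rows sum to one, and $w'/m_t\le T/\eta=O(e^{3\epsilon/4})$, so this is a template. For $k\in\mathcal B_t$,
$$\frac1{J_k}=\frac{1/w'+p(\mathcal B_t)/m_t}{a-w'/m_t}\le\frac{1/w'+p_k/\nu_k'+\eta}{a-T/\eta}\le\frac{1+O(\eta)}{4\sigma}\Bigl(\frac1w+\frac{p_k}{\nu_k}\Bigr).$$
Taking the infimum over $(w,\nu)$ completes the proof. ∎

## Appendix C. Proof of Corollary 4

The value at the uniform source follows from Theorems 1 and 2. So does the MSE claim, by taking sources above the threshold with bounded $Kp_k$.

For $f$-divergences, let $q=pW$ and $I_k=\sum_t(W_{kt}-q_t)^2/q_t$. Identity (4) implies $\psi_t(u)\le\sigma u^2$, so (2) gives $\sum_kp_kI_k\le\sigma$. By (1), $v_kI_k\ge(1-p_k)^2$. Cauchy–Schwarz now gives $\sum_kv_k/p_k\ge(K-1)^2/\sigma$, that is, $\alpha\ge(K-1)/\sigma$.

For TV, take $(w,\nu)$ as in the definition of $\Psi$, and put $z_k=\sqrt{Kp_k}$ and $u_k=w+K\nu_k$. Both $z_k^2$ and $u_k$ have average one. We have
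$$\sqrt{\frac1w+\frac{p_k}{\nu_k}}+u_k\ge\frac{1+z_k}{\sqrt{u_k}}+u_k\ge3\Bigl(\frac{1+z_k}2\Bigr)^{2/3}\ge1+2z_k-\frac{z_k^2-1}2.$$
The first two steps are Cauchy–Schwarz and the AM–GM inequality. In the last step, the difference is convex on $z\ge0$ and has a double zero at $z=1$. Averaging gives $\Psi(p)\ge4K\mathcal M(p)\ge4K\mathcal M(p-p\odot p)$. Theorems 1 and 3 finish the proof. ∎

## Appendix D. Proof of Lemma 6

*A stopped walk.* Let $A,B$ be positive integers. Give each internal node $u$ of a finite complete binary tree its own bit $x_u$. Start at the root with value $0$. At node $u$, add $(-1)^{x_u}$ and move to the child selected by $x_u$. Stop on reaching the value $-A$, the value $B$, or a leaf.

The final value $g$ lies in $[-A,B]$ and has mean zero, so $\mathsf Eg^2\le AB$. As the depth grows, $\mathsf Eg^2\to AB$. Summing over the nodes at which a step can be taken,
$$g=\sum_u(-1)^{x_u}\prod_{u'\text{ above }u}\frac{1\pm(-1)^{x_{u'}}}2.$$
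After expansion, the deepest variable of a monomial identifies $u$, so no monomial occurs twice. Thus $g=\sum_{s\in S_0}\pm2^{-t_s}\chi_s$ with integers $t_s\ge0$ and $S_0\subset\mathbb F_2^{d}\setminus\{0\}$.

*Equalizing the coefficients.* Put $n_s=d+t_s$ for $s\in S_0$, and let $n_0\ge d$ be arbitrary. For each $s\in S_0\cup\{0\}$, choose an $\mathbb F_2$-linear map $L_s$ from the field $\mathbb F_{2^{n_s}}$ onto $s^\perp\subset\mathbb F_2^d$. With new variables $y_s,z_s$ in that field, let
$$\tilde g=g\Bigl(x+\sum_sL_s(y_sz_s)\Bigr).$$
This function has the same distribution as $g$. The character $\chi_s(x)$ is now multiplied by $\chi_s(L_{s'}(y_{s'}z_{s'}))$ for each $s'\ne s$, and the factor for $s'=s$ is one.

For $s'\ne s$, the character $\chi_s$ is nontrivial on $s'^\perp$. The corresponding factor is therefore $-1$ raised to a nondegenerate bilinear form in $(y_{s'},z_{s'})$, and all its Fourier coefficients are $\pm2^{-n_{s'}}$. Terms coming from different $s$ differ in their $x$-frequency. Hence $\tilde g$ has no constant term, and all its nonzero coefficients are $\pm2^{-b}$, where
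$$b=t_s+\sum_{s'\ne s}n_{s'}=\sum_{s'}n_{s'}-d.$$
Varying $n_0$ yields every large $b$. By Parseval's identity, $2^b\tilde g$ has exactly $4^b\mathsf Eg^2$ terms.

*Choosing the parameters.* Fix a large $R_0$. Given $r$, choose $b$ with $R_0\le2^{-b}\sqrt r<2R_0$, and set
$$A=\lfloor\rho2^{-b}\sqrt r\rfloor,\qquad B=\lfloor\rho^{-1}2^{-b}\sqrt r\rfloor.$$
Only finitely many pairs $(A,B)$ occur, so at any fixed depth this $b$ is available for all large $r$. The function $2^b\tilde g$ lies in $[-\rho\sqrt r,\rho^{-1}\sqrt r]$. Its number of terms $r_0$ is at most $r$, and $r_0/r$ is as close to one as we wish if $R_0$ and the depth are large.

Write $r-r_0=\sum_ia_i4^i$ in base four. For each $i$, add $a_i$ functions $2^i(-1)^{x+\langle y,z\rangle}$, each in fresh variables $x\in\mathbb F_2$ and $y,z\in\mathbb F_2^i$. Each of them has $4^i$ nonconstant terms with coefficients $\pm1$. The total number of terms becomes $r$, and the values change by at most $6\sqrt{r-r_0}$. ∎

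## Appendix E. Proof of Lemma 7

We use the matching theorem of Frankl and Rödl (1985) in Pippenger's form (see Pippenger and Spencer, 1989):

> For all $r\ge2$ and $\delta>0$ there is $\zeta>0$ with the following property. Every $r$-uniform hypergraph that is regular of degree $\Delta>0$, and in which any two vertices share at most $\zeta\Delta$ edges, has a matching covering all but a fraction $\delta$ of the vertices.

Let $S$ be one of the given sets. Its injective linear images form a hypergraph on $\mathbb F_2^{D_0}\setminus\{0\}$. The general linear group is doubly transitive on the vertices. Hence the hypergraph is regular, and its ratio of codegree to degree is $(|S|-1)/(2^{D_0}-2)$. We can thus fix $D_0$ such that, for each $S$, the space $\mathbb F_2^{D_0}$ holds disjoint images of $S$ of total size at least $(1-\delta/2)2^{D_0}$.

For $D\ge2D_0$, embed $\mathbb F_2^{D_0}$ linearly in the field of order $2^{D-D_0}$. As $\beta$ ranges over this field, the subspaces $\{(x,\beta x)\colon x\in\mathbb F_2^{D_0}\}$ of $\mathbb F_2^D$ meet pairwise only in $0$. Dedicate each subspace to one of the given sets. The list then needs at most $\frac{1-\delta}{1-\delta/2}2^{D-D_0}+O(1)$ subspaces, and this many are available for large $D$. ∎

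## Appendix F. Proof of Theorem 5

Write $q=PV$ and $J_j=J_j(P)$, and put
$$A_{jt}=V_{jt}-m_t,\quad B_{jt}=e^\epsilon m_t-V_{jt},\quad \pi_{jt}=\frac{A_{jt}B_{jt}}{q_tJ_j},\quad \mu_t=\frac1H\sum_j\pi_{jt}.$$
These numbers are positive, and $\sum_t\pi_{jt}=\sum_t\mu_t=1$. We will choose a large constant $R$ and a small constant $\xi>0$, and then let $K\to\infty$.

*Groups.* Let $N$ be the power of two with $RK\le N^2<4RK$, and let $M=H(\lfloor K/(HN)\rfloor-1)$. For large $K$ we have $R\le N/M\le5R$.

From the most probable symbols of each class form $M/H$ *input groups* of size $N$, numbered $1,\dots,M$ in order of class. The remaining $N_0\in[HN,2HN)$ symbols form group $0$, which has mass $o(1)$. Split the outputs into groups $0,\dots,M$ of the same sizes. Assign *types* $t$ to the output groups $1,\dots,M$ in increasing order, with $M_t=\mu_tM+O(1)$ groups of type $t$. Identify each group other than $0$ with $\mathbb F_2^D$, where $N=2^D$.

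Below, $k$ is a symbol in input group $i$ of class $j$, and $y$ is an output in group $i'$ of type $t$.

*The orthogonal part.* This step concerns the groups $1,\dots,M$. Let
$$r_{jt}=\lfloor\pi_{jt}N/M_t\rfloor-1.$$
These integers are at least $\pi_{jt}R-2$ and stay bounded as $K\to\infty$. For large $R$, Lemma 6 with $\rho=\sqrt{A_{jt}/B_{jt}}$ and $\delta=\eta/2$ provides functions $G_{jt}$ with $r_{jt}$ terms. They come from a finite family, which we may take to be defined on a common space.

For each pair $(i,i')$ we reserve a linear image of the spectrum of $G_{jt}$ among the characters of group $i$, and another among the characters of group $i'$. An input group needs $\sum_tM_tr_{jt}$ characters, and an output group needs $(M/H)\sum_jr_{jt}$. Both numbers lie in $[N-2M-O(1),\,N-M+O(1)]$. Lemma 7 with $\delta=1/(10R)$ therefore makes the reservations disjoint within every group.

If $\phi,\phi'$ are the two embeddings for the pair $(i,i')$, we match $\chi_{\phi s}$ with $\chi_{\phi's}$ and attach the sign that $\chi_s$ has in $G_{jt}$. The sum $\sum_s\pm\chi_{\phi s}(k)\chi_{\phi's}(y)$ equals $G_{jt}(\phi^{\mathsf T}k+\phi'^{\mathsf T}y)$, so it takes only values of $G_{jt}$.

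The numbers $\ell_i$ and $\ell'_{i'}$ of unmatched nontrivial characters lie in $[M/2,3M]$ and have the same total $\ell\ge M^2/2$. The matrix $(\ell_i\ell'_{i'}/\ell)$ has these numbers as margins, and its entries lie in $[0,18]$. By integrality of flows, some integer matrix has the same two properties. We can thus match all remaining nontrivial characters, with positive signs, using at most $18$ further pairs for each $(i,i')$.

Let $U_{ky}=\frac1N\sum\pm\chi(k)\chi'(y)$, summed over the pairs matched between $i$ and $i'$. Call a vector *centered* if it sums to zero on every group. In the character bases, $U$ is a signed permutation of the nontrivial characters. So $U$ is an isometry between the spaces of centered vectors, and it annihilates group-wise constant vectors on both sides.

If $R$ is large, the $18$ additional terms are absorbed by raising $\eta/2$ to $\eta$. Since $r_{jt}\le\pi_{jt}N/M_t$, we get
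$$-(1+\eta)A_{jt}\le\sqrt{q_tJ_jM_tN}\;U_{ky}\le(1+\eta)B_{jt}.\tag{5}$$
If $n_{ii'}$ is the number of pairs matched between $i$ and $i'$, then for every $y$ in group $i'$,
$$\sum_{k\in\text{group }i}U_{ky}^2=\frac{n_{ii'}}N,\qquad\sum_in_{ii'}=\sum_{i'}n_{ii'}=N-1.\tag{6}$$

*The perturbation.* Between the groups $1,\dots,M$, set
$$Z_{ky}=(1-\eta)^2\sqrt{q_tJ_j/(M_tN)}\;U_{ky}.$$
Between the two groups numbered $0$, set $Z=\xi F/N_0$, where
$$F_{ky}=\cos\frac{2\pi ky}{N_0+1}+\sin\frac{2\pi ky}{N_0+1}+\frac1{N_0},\qquad k,y\in[N_0].$$
Orthogonality of the Hartley matrix shows that $F$ has zero row and column sums and that $FF^{\mathsf T}=(N_0+1)(\mathbf I-\mathbf 1^{\mathsf T}\mathbf 1/N_0)$. All other entries of $Z$ are zero.

The matrix $Z$ is invertible on centered vectors. Its inverse $Z^+$ there has entries
$$Z^+_{yk}=(1-\eta)^{-2}\sqrt{M_tN/(q_tJ_j)}\;U_{ky}$$
on the main part, and equals $N_0F^{\mathsf T}/(\xi(N_0+1))$ on group $0$.

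*The coarse part.* Define a stochastic matrix on the groups by $Q^0_{ii'}=(1-\eta)V_{jt}/M_t$ for $i'\ge1$ and $Q^0_{i0}=\eta$. Input group $0$ uses row $j=1$ of the template. Let $\Pi$ be the matrix that averages over the group indices of each class, with index $0$ counted as a separate class. Put
$$Q=(1-\xi)Q^0+\xi\Pi+\frac\xi M(\mathbf I-\Pi).$$
Its rows sum to one. The entries of $Q-Q^0$ are $O(\xi/M)$ in the columns $i'\ge1$ and $O(\xi)$ in column $0$.

We claim that $Q$ is invertible and that the rows of $Q^{-1}$ have $\ell_1$-norm $O(M)$. On class-wise constant column vectors, $Q^0$ acts as a matrix of order $H+1$. By the numbering of the groups, this matrix converges to some $Q^\infty$. Choose $\xi$ outside the finite set for which $(1-\xi)Q^\infty+\xi\mathbf I$ is singular. Since $\Pi Q^0=Q^0$, an equation $Qx=f$ between column vectors implies
$$(\mathbf I-\Pi)x=\frac M\xi(\mathbf I-\Pi)f,\qquad Q\Pi x=\Pi f-(1-\xi)Q^0(\mathbf I-\Pi)x.$$
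Hence $\lVert x\rVert_\infty=O(M)\lVert f\rVert_\infty$, which proves the claim.

*The channel.* With $N_i$ the size of group $i$, define $W_{ky}=Q_{ii'}/N_{i'}+Z_{ky}$. Its rows sum to one. By (5), an entry in a column of type $t$ has the form
$$\frac{1-\eta}{M_tN}\bigl(V_{jt}+z+O(\xi)\bigr),\qquad -(1-\eta^2)A_{jt}\le z\le(1-\eta^2)B_{jt}.$$
For small $\xi$ the bracket lies in $[m_t,e^\epsilon m_t]$. The entries in the columns of group $0$ are $(\eta+O(\xi))/N_0$. So $W$ is positive and $\epsilon$-private when $\xi$ is small.

The two summands of $W$ act on complementary subspaces, so $W$ is invertible and
$$[W^{-1}]_{yk}=[Q^{-1}]_{i'i}/N_i+Z^+_{yk}.$$

*The variances.* We have $v_k\le\sum_y[pW]_y[W^{-1}]_{yk}^2$. Each row of the first summand of $W^{-1}$ has squared norm $O(M^2/N)=O(\sqrt K)$. Each row of the group-$0$ block of $Z^+$ has squared norm $O(N_0)=O(\sqrt K)$.

It remains to treat the main part of $Z^+$. An output group of type $t$ has probability
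$$\frac{(1-\eta)q_t+O(\xi)+o(1)}{M_t}\le\frac{q_t}{M_t}$$
for small $\xi$ and large $K$. By (6), an input group $i\ge1$ of class $j$ contributes at most
$$\sum_{i'\ge1}\frac{q_t}{M_t}\cdot\frac{M_tN}{(1-\eta)^4q_tJ_j}\cdot\frac{n_{ii'}}N=\frac{N-1}{(1-\eta)^4J_j}.$$
Sum over the $M/H$ groups of the class. By Minkowski's inequality, the two small parts add $O(K^{3/4})$ to this sum, and the first assertion follows.

For $H=1$ and the trivial template, (6) shows that each row of the main part of $Z^+$ has squared norm $(1-\eta)^{-4}M(N-1)/\sigma$. This gives the second assertion. ∎

## Appendix G. Proof of Lemma 8

Let $(W,m)$ be the given template or channel, let $q=pW$, and let $\bar W_j$ be the average of the rows in $\mathcal C_j$. Replacing each row by its class average would change $q$, so we shift the averages by one class:
$$V_{j+1}=\bar W_j\quad(1\le j<H),\qquad V_1=\frac1{P_1}\Bigl(q-\sum_{j<H}P_{j+1}\bar W_j\Bigr).$$
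In $V_1$, row $k\in\mathcal C_j$ of $W$ has coefficient $(p_k-P_{j+1}/|\mathcal C_j|)/P_1$, where $P_{H+1}=0$. These coefficients sum to one. They are nonnegative because the probabilities and the class sizes are non-increasing. Hence $(V,m)$ is a template, and $PV=q$.

Apply (2) with $u$ uniform on $\mathcal C_j$, divide by $q_t$, and sum over $t$. For a template, keep only the first term in the bracket. For a channel, keep only the second and use (1). In both cases,
$$J_{j+1}(P)\ge\frac1{|\mathcal C_j|}\sum_{k\in\mathcal C_j}\frac1{x_k}.$$

Let $\eta=H^{-1/2}$. Scale $(V,m)$ by $1-\eta$ and append the trivial column scaled by $\eta$. This replaces $J_j$ by $J'_j=(1-\eta)J_j+\eta\sigma$. Thus $(J_j')^{-\gamma}=O(H^{1/2})$ for all $j$, and Jensen's inequality gives
$$(J'_{j+1})^{-\gamma}\le\frac1{(1-\eta)|\mathcal C_j|}\sum_{k\in\mathcal C_j}x_k^\gamma.$$

It remains to shift the weights. The $c_k$ are non-decreasing, and
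$$\omega_{j+1}\le|\mathcal C_j|\min_{\mathcal C_j}c+\lceil K/H\rceil\Bigl(\max_{\mathcal C_{j+1}}c-\min_{\mathcal C_j}c\Bigr).$$
The first terms contribute at most $(1-\eta)^{-1}\sum_kc_kx_k^\gamma$ to $\sum_j\omega_j(J'_j)^{-\gamma}$. The second terms and $\omega_1$ together total at most $3\lceil K/H\rceil\max_kc_k\le6C_0/H$, so they contribute $O(H^{-1/2})$. ∎

## Appendix H. Proof of Theorem 9

The vertices of $\mathcal P$ are $p^{(k)}=p_0\mathbf 1+(1-Kp_0)e_k$. They minimize $1-\lVert p\rVert_2^2$ on $\mathcal P$, and the minimum is $(2+o(1))Kp_0$. Recall that $\alpha(p,W)=\sum_\ell v_\ell/(1-\lVert p\rVert_2^2)$.

*Square channels.* The quantity $\sum_\ell v_\ell+\lVert p\rVert_2^2=p\Phi(W)\mathbf 1^{\mathsf T}$ is linear in $p$. Its average over the vertices is its value at the uniform source, which is at least $(1-o(1))K/\sigma$ by Theorems 1 and 2. Conversely, it never exceeds the largest squared row norm of $W^{-1}$. The last assertion of Theorem 5 therefore gives the matching upper bound.

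*Broad channels, lower bound.* Write the mean of column $t$ as $\bar W_t=m_t(1+a\theta_t)$, and let $I_{k\ell}=\sum_t(W_{\ell t}-\bar W_t)^2/W_{kt}$. Since $p^{(k)}W\ge(1-Kp_0)e_kW$, inequality (1) gives $v_\ell(p^{(k)},W)\ge(1-o(1))/I_{k\ell}$.

By (2), the entries of column $t$ have variance at most $m_t^2a^2\theta_t(1-\theta_t)$. By convexity, their reciprocals have mean at most $(1-\theta_t+\theta_te^{-\epsilon})/m_t$. The average of $I_{k\ell}$ over $k$ and $\ell$ is therefore at most $\sigma_{\rm b}\sum_t\bar W_t=\sigma_{\rm b}$. By Jensen's inequality, $\sum_\ell v_\ell\ge(1-o(1))K/\sigma_{\rm b}$ at some vertex.

*Broad channels, upper bound.* Let $\theta$ attain $\sigma_{\rm b}$. On outputs $b\in\{0,1\}^K$, use the $\epsilon$-private unary encoding
$$W_{kb}=\frac{1+ab_k}{1+a\theta}\prod_\ell\theta^{b_\ell}(1-\theta)^{1-b_\ell}.$$
A constant multiple of $b_\ell-\theta$ is unbiased for $p_\ell$, so $W$ has rank $K$ and every $v_\ell$ is $O(1)$.

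Let $k$ be a most probable symbol. For $\ell\ne k$, consider the bounded function
$$g(b)=\frac{a(b_\ell-\theta)}{\sigma_{\rm b}(1+ab_k)}.$$
It has mean one under input $\ell$ and mean zero under every other input. Its second moment under input $k$ is $1/\sigma_{\rm b}$. Hence $v_\ell\le1/\sigma_{\rm b}+O(1-p_k)$. Since $1-p_k\le1-\lVert p\rVert_2^2$, every $p\in\mathcal P$ satisfies
$$\alpha(p,W)\le\frac{K/\sigma_{\rm b}+O(1)}{1-\lVert p\rVert_2^2}+O(K)\le\frac{1+o(1)}{2p_0\sigma_{\rm b}}.$$

*The ratio.* At $\theta=1/(e^\epsilon+1)$ we have $a^2\theta(1-\theta)/(1+a\theta)^2=\sigma$. Strict convexity gives $1-\theta+\theta e^{-\epsilon}>1/(1+a\theta)$, so $\sigma_{\rm b}>\sigma$. Finally, $\sigma_{\rm b}\le a$, and the choice $\theta=e^{-\epsilon/2}$ shows that $\sigma_{\rm b}\sim e^\epsilon\sim4\sigma$ as $\epsilon\to\infty$. ∎
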